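# When Nonlinearity Removes Aliasing in Continuous-time Hammerstein System Identification

Claude

*Autonomous unpublished manuscript*

Abstract— **A stable continuous-time Hammerstein system is driven by a correlated Gaussian signal, and only samples of its input and noisy output are recorded. The characteristic grows at most linearly. Neither subsystem is parametrized. For an input with an unknown rational spectrum and any nonpathological sampling period, however long, the distribution of the samples determines the system, up to scale and offset, if and only if the characteristic is not affine. It then determines the input spectrum as well. For a known input covariance, either of this kind or strictly decreasing, a consistent algorithm is given. Its estimate of the linear term of the characteristic needs one nondegeneracy condition. For a Gauss–Markov input and bounded, sufficiently rough characteristics such as a relay, the minimax rate for an impulse response with $r$ derivatives is $(\ln n)^{-r}$.**

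Keywords— **System identification, nonparametric identification, Hammerstein system, sampled data, aliasing.**

## I. Introduction

Greblicki [1] examined which ways of sampling permit nonparametric identification of a continuous-time Hammerstein system; see also [2]. His input is white. The regression of the output on one input sample is then proportional to the characteristic, and kernel estimates recover it. For an input with a continuous covariance, this regression is distorted by the unknown dynamics. Correlation methods [3] recover the dynamics from cross-moments at all lags, but uniform sampling supplies only multiples of one lag.

For linear systems this obstacle is the aliasing problem [4]–[6]. The usual remedies are to restrict the spectrum of the signal or of the system [7], [8], to sample at random [9], or to use an input that is known between the output samples [10], [11].

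We show that a nonlinear characteristic can take the place of these remedies. For wide classes of Gaussian inputs, and for characteristics of at most linear growth, slow uniform samples determine the characteristic and the whole impulse response unless the characteristic is affine (Theorem 1). For rational input spectra this condition is also necessary, and the spectrum need not be known (Theorem 2). We then give a consistent algorithm (Theorem 3), apply it to nonuniform sampling, and find the minimax rate for the impulse response under a Gauss–Markov input (Theorems 4 and 5).

Linear Gaussian models are known to be exceptional in other identification problems, such as errors in variables [12] and subsampled autoregressions [13]. Our main tool is a continuous version of the linear independence of ridge functions [14], proved by the Fourier slice method used in [15]. The algorithm combines overparametrization [16], [17] with Tikhonov regularization [18].

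## II. Statement of the problem

The input $\{U(t)\}$ is a measurable stationary Gaussian process with zero mean and unit variance. Its covariance $\rho$ is continuous and
$$|\rho(t)|\le c(1+|t|)^{-\nu}\quad\text{for some }\nu>1. \tag{1}$$
The characteristic $m$ and the impulse response $k$ are Borel functions, identified up to null sets, such that
$$|m(u)|\le c_1+c_2|u|, \tag{2}$$
$$k\ne0,\qquad k(t)=0\ \text{ for }t<0,\qquad |k(t)|\le\alpha e^{-\beta t}, \tag{3}$$
with unknown positive constants. Let $W(t)=\int k(t-\tau)m(U(\tau))d\tau$. For $t_1<t_2<\dots$ and a known $\lambda\ge0$, we observe
$$U(t_i)\quad\text{and}\quad Y_i=W(t_i+\lambda)+Z_i .$$
The noise $\{Z_i\}$ is independent of the input and $\sup_iEZ_i^2<\infty$. Its law, mean and correlation are otherwise arbitrary and unknown. These assumptions hold throughout.

No experiment can reveal the scale of the inner signal or distinguish its offset from the noise mean. We therefore call $(m_1,k_1)$ and $(m_2,k_2)$ *equivalent* if $k_2=ck_1$ and $m_2=m_1/c+c'$ for some constants $c\ne0$ and $c'$.

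A *grid* is an increasing sequence $\{\tau_l;\,l\in\mathbb Z\}$ unbounded in both directions. Put $v(t)=(\rho(t-\tau_l))_{l\in\mathbb Z}$. We say that $\rho$ *separates* on the grid if $v(t)$ and $v(t')$ are linearly independent whenever $t\ne t'$.

A covariance with a rational spectral density has the form
$$\rho(t)=\sum_jP_j(|t|)e^{-p_j|t|}, \tag{4}$$
with finitely many distinct $p_j$, $\operatorname{Re}p_j>0$, and nonzero polynomials $P_j$. We write $\rho\in\mathcal R_\Delta$ if the numbers $e^{-p_j\Delta}$ are distinct. This is the usual condition of nonpathological sampling [19]. For a given $\rho$ it excludes only a discrete set of periods $\Delta$, and none if the $p_j$ are real. It places no restriction on $k$.

Below, $U$ is a standard normal variable with density $\gamma$, $\kappa(t)=k(\lambda-t)$, and $\bar f(x)=Ef(U+x)$. The Fourier transform of $\gamma$ has no zeros. Hence, for a tempered $f$, $\bar f$ is a polynomial only if $f$ is. The constant $C$ may change from line to line.

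The letter $a=(a_l)$ denotes a finitely supported real sequence. Let
$$X_i(a)=\sum_la_lU(t_{i+l}),\qquad e_i(a)=\exp\left(X_i(a)-\tfrac12EX_i^2(a)\right).$$
Under the probability measure $e_i(a)dP$, the input is Gaussian with the same covariance and with mean $\sum_la_l\rho(t-t_{i+l})$. The noise keeps its law and its independence of the input. Therefore
$$E\{Y_i(e_i(a)-1)\}=\int\kappa(t)\Big[\bar m\Big(\sum_la_l\rho(t+t_i-t_{i+l})\Big)-\bar m(0)\Big]dt. \tag{5}$$

## III. Identifiability

*Lemma 1:*

(a) A covariance strictly decreasing on $[0,\infty)$ separates on every grid.

(b) Every $\rho\in\mathcal R_\Delta$ separates on $\Delta\mathbb Z$.

(c) If distinct $\rho_1,\rho_2\in\mathcal R_\Delta$ agree on $\Delta\mathbb Z$, then the corresponding $v_1(t)$ and $v_2(t')$ are linearly independent for all $t,t'$ outside a countable set.

*Proof:* In (a), $\rho$ is positive by (1). For $\tau_l\le t<t'\le\tau_{l'}$,
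$$\rho(t-\tau_l)\rho(\tau_{l'}-t')>\rho(t'-\tau_l)\rho(\tau_{l'}-t),$$
which gives the independence.

For (b) and (c), let $\rho_1,\rho_2\in\mathcal R_\Delta$ agree on $\Delta\mathbb Z$. The sequences $n^qz^n$ with distinct pairs $(q,z)$, $z\neq0$, are linearly independent on every half-line of integers. Thus, if $\rho_1$ is given by (4), then $\rho_2$ has the same $P_j$ and exponents $p_j'$ with $e^{-p_j'\Delta}=e^{-p_j\Delta}$. In particular, $\operatorname{Re}p_j'=\operatorname{Re}p_j$.

Suppose that $b_1v_1(t)+b_2v_2(t')=0$ with $(b_1,b_2)\ne0$. Then $b_1\rho_1(n\Delta\pm t)+b_2\rho_2(n\Delta\pm t')=0$ for all $n$. For large $n$, the leading coefficient of the polynomial multiplying $e^{-p_jn\Delta}$ gives
$$b_1e^{-p_jt}+b_2e^{-p_j't'}=0,\qquad b_1e^{p_jt}+b_2e^{p_j't'}=0 .$$
Hence $e^{2(p_jt-p_j't')}=1$ for every $j$. Taking moduli yields $t=t'$, which proves (b). If $\rho_1\ne\rho_2$, then $p_j\ne p_j'$ for some $j$, and $e^{2(p_j-p_j')t}=1$ has only countably many solutions. ∎

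*Lemma 2:* Let $\Omega$ be a Borel subset of the real line, or of two disjoint copies of it. Let $v(t)=(v_l(t))_{l\in\mathbb Z}$, $t\in\Omega$, be nonzero and pairwise linearly independent, with continuous coordinates bounded by 1. Let $g(t,x)$ be Borel, continuous in $x$, and bounded in modulus by $G(t)(1+|x|)^N$ with $G$ integrable. If
$$\int_\Omega g(t,\langle a,v(t)\rangle)\,dt \tag{6}$$
is an affine function of $a$, then $g(t,\cdot)$ is a polynomial for almost every $t$.

*Proof:* The sets $\{v_l\ne0\}$ cover $\Omega$, so it suffices to treat one of them, say $\Omega_0=\{v_0\ne0\}$. In this proof a hat denotes the Fourier transform.

Fix a Schwartz function $\varphi$ with $\hat\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$, a finite set $I$ of nonzero indices, and $\chi\in C_c^\infty(\mathbb R^I)$. Define a Schwartz function $\Phi$ of $a=(a_0,a_I)$ by
$$\hat\Phi(\xi_0,\xi_I)=\hat\varphi(\xi_0)\chi(\xi_I/\xi_0).$$
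For every continuous $f$ of polynomial growth and every vector $v$ with $v_0\ne0$,
$$\int f(\langle a,v\rangle)\Phi(a)da=\chi(v_I/v_0)\int f(v_0x)\varphi(x)dx .$$
Indeed, each side integrates $f$ against a finite complex measure on the line, and both measures have the Fourier transform $\omega\mapsto\hat\Phi(\omega v_0,\omega v_I)$. For the same reason the left side is zero if $v_0=0$.

Since $\hat\Phi$ vanishes near the origin, $\Phi$ annihilates affine functions. Integrating (6) against $\Phi$ and using Fubini's theorem, we obtain
$$\int_{\Omega_0}\chi\big(v_I(t)/v_0(t)\big)\Psi(t)dt=0,\qquad \Psi(t)=\int g(t,v_0(t)x)\varphi(x)dx .$$
The integrable function $\Psi$ depends on neither $I$ nor $\chi$. Thus the image of $\Psi(t)dt$ under $\Gamma=v/v_0:\Omega_0\to\mathbb R^{\mathbb Z}$ has zero finite-dimensional marginals, and so it is zero.

The map $\Gamma$ is continuous, and it is injective by the assumed independence. Every compact subset of $\Omega_0$ is therefore the preimage of a compact set, and $\Psi$ integrates to zero over it. Hence $\Psi=0$ almost everywhere.

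Finally, let $\hat\varphi$ run through a countable subset of $C_c^\infty(\mathbb R\setminus\{0\})$ that is dense in it for the Schwartz topology. For almost every $t\in\Omega_0$, the Fourier transform of $x\mapsto g(t,v_0(t)x)$ is then supported at the origin. This function is thus a polynomial. ∎

*Theorem 1:* Let $t_i=i\Delta$, and let $\rho$ separate on $\Delta\mathbb Z$. Suppose that two systems $(m_1,k_1)$ and $(m_2,k_2)$, both with input covariance $\rho$ but possibly with different noises, give the same distribution of the observations. If $m_1$ is not affine, the systems are equivalent.

*Proof:* Given $a$, take $i$ so large that $X_i(a)$ is observed. The left side of (5) is the same for both systems. Lemma 2 therefore applies to
$$g(t,x)=\kappa_1(t)\bar m_1(x)-\kappa_2(t)\bar m_2(x).$$
For almost every $t$, the function $\kappa_1(t)m_1-\kappa_2(t)m_2$ is a polynomial, and by (2) it is affine. Since $k_1\ne0$ and $m_1$ is nonzero modulo affine functions, there is $c\ne0$ such that $m_1-cm_2$ is affine and $k_2=ck_1$. After rescaling, we may assume that $\kappa_1=\kappa_2=\kappa$ and $m_2(u)=m_1(u)+b_0+b_1u$. It remains to show that $b_1=0$.

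Let the subscript $a$ refer to the measure $e_i(a)dP$. The difference $\operatorname{var}_a[Y_i]-\operatorname{var}[Y_i]$ is determined by the distribution of the observations and does not involve the noise. The noise-free outputs $W_1,W_2$ at time $t_i+\lambda$ differ by a constant and by $b_1L$, where $L=\int\kappa(t)U(t_i+t)dt$. Since $\operatorname{var}_a[L]$ does not depend on $a$, neither does $b_1\operatorname{cov}_a[L,W_1]$.

With $\psi(t)=\operatorname{cov}[L,U(t_i+t)]$, Gaussian regression gives
$$\operatorname{cov}_a[L,W_1]=\int\kappa(t)\psi(t)\,\bar m_1'(\langle a,v(t)\rangle)dt .$$
The derivative $\bar m_1'(x)=E\{Um_1(U+x)\}$ grows at most linearly and is not a polynomial. If $b_1\ne0$, Lemma 2 gives $\kappa\psi=0$ almost everywhere, and so $\operatorname{var}[L]=\int\kappa\psi=0$.

This is impossible. By (1), the input has a continuous spectral density, which is positive on some interval. By (3), the Fourier transform of $\kappa$ is analytic and not identically zero. Hence $\operatorname{var}[L]>0$. ∎

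*Theorem 2:* Let $t_i=i\Delta$, and let $(m_1,k_1)$ be driven by an input with covariance $\rho_1\in\mathcal R_\Delta$.

(a) Let $m_1$ not be affine. If a system $(m_2,k_2)$, with an input covariance $\rho_2\in\mathcal R_\Delta$ and any noise, gives the same distribution of the observations, then $\rho_2=\rho_1$ and the systems are equivalent.

(b) Let $m_1$ be affine. Then there is $k_2$ such that $(m_1,k_1)$ and $(m_1,k_2)$ are not equivalent but, with input covariance $\rho_1$ and suitable noises, give the same distribution of the observations.

*Proof:* (a) The input samples show that $\rho_1=\rho_2$ on $\Delta\mathbb Z$. Suppose that $\rho_1\ne\rho_2$. Take two copies of the line and remove from each the countable set of Lemma 1(c). On copy $j$, use the vectors $v_j(t)$ generated by $\rho_j$ and put $g(t,x)=(-1)^j\kappa_j(t)\bar m_j(x)$. By Lemma 1 and (5), Lemma 2 applies. Thus $\kappa_1(t)\bar m_1$ is a polynomial for almost every $t$, a contradiction. Hence $\rho_1=\rho_2$, and Theorem 1 completes the argument.

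(b) The case of constant $m_1$ is trivial. Otherwise, rescaling and moving constants into the noise, we may take $m_1(u)=u$. Write the Fourier transform of $\rho_1$ as $B(\omega^2)/A(\omega^2)$ with polynomials $A,B$.

Choose an open interval $I\subset(-\infty,\lambda)$ that misses $\Delta\mathbb Z$ and $\lambda+\Delta\mathbb Z$, and a real nonzero $\phi\in C_c^\infty(I)$. Both functions
$$g=A(-d^2/dt^2)\phi,\qquad \psi=\rho_1*g=B(-d^2/dt^2)\phi$$
are supported in $I$. Since $\int g\psi>0$, we can scale $\phi$ so that $\int g\psi=1$.

Put $\xi_l=\int g(t-l\Delta)U(t)dt$. Then $\operatorname{cov}[\xi_l,U(t)]=\psi(t-l\Delta)$. The $\xi_l$ are therefore independent standard normal variables, and they are independent of the process $U(t)-\sum_l\xi_l\psi(t-l\Delta)$. It follows that
$$U^*(t)=U(t)-2\sum_l\xi_l\psi(t-l\Delta)$$
has the same law and the same samples as the input. Define
$$c_l=\int\kappa_1(t)\psi(t-l\Delta)dt,\qquad \kappa_2(t)=\kappa_1(t)-2\sum_lc_lg(t-l\Delta).$$
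The function $\kappa_2$ decays exponentially. It vanishes for $t>\lambda$, because each $I+l\Delta$ lies on one side of $\lambda$. The sampled response of $k_2$ to the original input equals that of $k_1$ to $U^*$, since both are $W_1(t_i+\lambda)-2\sum_lc_l\xi_{i+l}$.

If some $c_l\ne0$, then $\int\kappa_2(t)\psi(t-l\Delta)dt=-c_l$, so $k_2$ is neither $0$ nor $k_1$. The distributions then agree even with the same noise.

If all $c_l=0$, the $\xi_l$ are independent of the sampled input and output. In that case take $\kappa_2=\kappa_1+g$ instead, which is nonzero because $\int\kappa_2\psi=1$. This changes the observations exactly as additional white Gaussian noise does.

In both cases $k_2\ne k_1$ and the nonconstant characteristic is unchanged, so the systems are not equivalent. ∎

## IV. Algorithm

From now on $\rho$ is known. In this section and the next,
$$0<\delta\le t_{i+1}-t_i\le D<\infty. \tag{7}$$
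Each $d$ in the compact space $\mathcal D=[\delta,D]^{\mathbb Z}$ defines a grid by $\tau_0=0$ and $\tau_{l+1}-\tau_l=d_l$. The sequence of gaps seen from $t_i$ is $d^i$, where $d^i_l=t_{i+l+1}-t_{i+l}$ for $i+l\ge1$ and $d_l^i=\delta$ otherwise. For uniform sampling we take $\delta=D$, and $\mathcal D$ is a single point.

We use the Hilbert spaces
$$\mathcal K=L^2\big([0,\infty),(1+s)^2ds\big),\qquad \mathcal M=L^2\big(\mathbb R,(1+u^2)^{-2}du\big),$$
$$\mathcal M_0=\{f\in\mathcal M:\ Ef(U)=E\{Uf(U)\}=0\},\qquad \mathcal H=\mathcal K\otimes\mathcal M_0 .$$
The only polynomial in $\mathcal M_0$ is zero. Fix the scale by $\|k\|_{\mathcal K}=1$ and write
$$m(u)=Em(U)+bu+m^\circ(u),\qquad m^\circ\in\mathcal M_0 .$$

The algorithm first estimates $F(s,u)=k(s)m^\circ(u)$. For $H\in\mathcal H$, with the bar acting on the second variable, define
$$L_{d,a}H=\int_0^\infty\big[\bar H(s,2x(s))-2\bar H(s,x(s))+\bar H(s,0)\big]ds,$$
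where $x(s)=\sum_la_l\rho(\lambda-s-\tau_l)$.

Enumerate as $(a^q,w_q)$, $q=1,2,\dots$, all pairs in which $a^q$ has rational entries with $\sum_l|a^q_l|\le1$, and $w_q(d)$ is a monomial in finitely many of the variables $d_l/D$. Put
$$\hat y_{nq}=\frac1n\sum_iw_q(d^i)Y_i\big[e_i(2a^q)-2e_i(a^q)+1\big],\qquad A_{nq}=\frac1n\sum_iw_q(d^i)L_{d^i,a^q}.$$
Both sums run over those $i\le n$ whose terms involve only $t_1,\dots,t_n$. The first estimate is
$$\hat F_n=\arg\min_{H\in\mathcal H}\Big\{\sum_{q=1}^n2^{-q}(\hat y_{nq}-A_{nq}H)^2+h_n\|H\|^2\Big\}, \tag{8}$$
which amounts to solving $n$ linear equations. The positive numbers $h_n$ satisfy
$$h_n\to0,\qquad nh_n\to\infty\quad\text{as }n\to\infty. \tag{9}$$

Next, let $\hat k_n\otimes\hat m_n^\circ$, with $\|\hat k_n\|_{\mathcal K}=1$, be a best rank-one approximation of $\hat F_n$ in $\mathcal H$. Finally, with division by zero read as zero,
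$$\hat m_n(u)=\hat m_n^\circ(u)+u\,\frac{n^{-1}\sum_{i=1}^nY_iU(t_i)}{\int_0^\infty\hat k_n(s)\rho(\lambda-s)ds}. \tag{10}$$

## V. Convergence of the algorithm

Let $F_n$ be the minimizer in (8) when $\hat y_{nq}$ is replaced by $A_{nq}F$. The next two lemmas treat the random and the systematic error.

*Lemma 3:* Under (7), $E\|\hat F_n-F_n\|^2=O(1/(nh_n))$.

*Proof:* A second difference annihilates affine functions, so (5) gives $E\hat y_{nq}=A_{nq}F$. By Lemma 7 in the appendix, $\operatorname{var}[\hat y_{nq}]\le C/n$ uniformly in $q$.

Let $A_n=(A_{nq})_{q\le n}$ map $\mathcal H$ into $\mathbb R^n$ with weights $2^{-q}$. Then $\hat F_n=(A_n^*A_n+h_n)^{-1}A_n^*\hat y_n$. The operator applied here to $\hat y_n$ has norm at most $1/(2\sqrt{h_n})$. ∎

*Lemma 4:* Let (7) hold, and let $\rho$ separate on every grid in $\mathcal D$. If $h_n\to0$, then $F_n\to F$ in $\mathcal H$.

*Proof:* Comparing the value of the criterion at $F_n$ with its value at $F$ gives
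$$\|A_n(F_n-F)\|^2+h_n\|F_n\|^2\le h_n\|F\|^2 . \tag{11}$$
Every subsequence thus has a further subsequence along which $F_n-F$ converges weakly to some $H$, and the empirical distribution of $d^1,\dots,d^n$ converges weakly to a probability measure $\pi$ on $\mathcal D$. We show that $H=0$.

The functional $L_{d,a}$ has the kernel $\gamma(u-2x(s))-2\gamma(u-x(s))+\gamma(u)$. By dominated convergence it is a norm-continuous function of $d$ on the compact space $\mathcal D$. For fixed $q$, only a bounded number of indices $i\le n$ are omitted from $A_{nq}$. Along the subsequence, therefore, $A_{nq}$ converges in norm to $\int w_q(d)L_{d,a^q}\,d\pi$. By (11),
$$\int w_q(d)\,L_{d,a^q}H\,d\pi=0\quad\text{for all }q.$$

Polynomials are dense in $C(\mathcal D)$. Hence $L_{d,a^q}H=0$ for every $q$ and every $d$ in the support of $\pi$. Fix such a $d$ and put
$$Q(a)=\int_0^\infty\bar H(s,\langle a,v(\lambda-s)\rangle)ds .$$
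For complex $z$, the Cauchy–Schwarz inequality gives
$$|\bar H(s,z)|\le C\|H(s,\cdot)\|_{\mathcal M}(1+|z|^2)e^{(\operatorname{Im}z)^2/2},$$
and $\|H(s,\cdot)\|_{\mathcal M}$ is integrable in $s$. So $Q$ is entire in any finite number of coordinates, and $Q(2a)-2Q(a)+Q(0)=0$ near zero.

This relation multiplies the homogeneous part of degree $j\ge1$ by $2^j-2$, so $Q$ is affine. By Lemma 2, $H(s,\cdot)$ is a polynomial for almost every $s$. As it lies in $\mathcal M_0$, we get $H=0$.

Thus $F_n\to F$ weakly. Since $\|F_n\|\le\|F\|$ by (11), the convergence is strong. ∎

*Theorem 3:* Let (7) and (9) hold, let $\rho$ separate on every grid in $\mathcal D$, and let $m$ not be affine. Then, for suitable random signs $\epsilon_n$,
$$\|\epsilon_n\hat k_n-k\|_{\mathcal K}+\|\epsilon_n\hat m_n^\circ-m^\circ\|_{\mathcal M}\to0\quad\text{in probability.}$$
If also
$$\int_0^\infty k(s)\rho(\lambda-s)ds\ne0, \tag{12}$$
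then $\|\epsilon_n\hat m_n-(m-Em(U))\|_{\mathcal M}\to0$ in probability.

*Proof:* All limits are in probability. By Lemmas 3 and 4,
$$\|\hat k_n\otimes\hat m_n^\circ-F\|\le2\|\hat F_n-F\|\to0.$$
Consequently, $\|\hat m_n^\circ\|\to\|m^\circ\|>0$ and $\langle\hat k_n,k\rangle_{\mathcal K}\,\hat m_n^\circ\to m^\circ$. Hence $|\langle\hat k_n,k\rangle_{\mathcal K}|\to1$, which gives the first assertion.

The numerator in (10) has mean $b\int k(s)\rho(\lambda-s)ds$. Replacing $U(t_i)$ by $(e^{zU(t_i)-z^2/2}-1)/z$ changes it by $O(z)$ in $L^1$, uniformly in $n$. After this replacement its variance tends to zero, by Lemma 7. Letting $z\to0$ shows that the numerator converges to its mean. The denominator multiplied by $\epsilon_n$ converges to the integral in (12). ∎

Condition (12) is the counterpart of $k(\lambda)\ne0$ in [1]. Convergence in $\mathcal K$ implies convergence in $L^1$. The frequency response is therefore recovered uniformly over all frequencies, including those above the Nyquist frequency.

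## VI. Sampling and convergence

For uniform sampling, Theorem 3 covers every $\rho\in\mathcal R_\Delta$. For strictly decreasing covariances the lower bound in (7) can be removed.

*Corollary 1:* Let $\rho$ be strictly decreasing on $[0,\infty)$, let the input have continuous paths, and let $\sup_i(t_{i+1}-t_i)<\infty$. An algorithm with the properties stated in Theorem 3, for all systems with nonaffine $m$, exists if and only if $t_n\to\infty$.

*Proof:* Let $t_n\to\infty$. Keep $t_1$, and then always keep the first instant that is at least one time unit later than the last one kept. The retained instants satisfy (7), so Lemma 1(a) and Theorem 3 apply.

Now let $t_n\le T$ for all $n$. Choose $M$ such that $|U(t)|\le M$ on $[t_1-1,T+\lambda]$ with probability at least $1/2$. Take $k\ge0$ supported in $[0,1]$. On that event the characteristics $\operatorname{sign}(u)$ and $\operatorname{sign}(u)1_{\{|u|\le M\}}$ produce identical observations. No estimate can be consistent for both. ∎

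In particular, $t_n=\ln n$ is admissible here. For that sampling, the variances examined in the white-input model of [1] need not vanish.

Some assumption such as separation is needed. Let $t_i=i\Delta$ and $\lambda=0$, let $\rho$ vanish outside $[-\Delta/8,\Delta/8]$, and let $k$ be supported in $[\Delta/4,\Delta/2]$. The $W(t_i)$ are then independent of each other and of all input samples. Delaying $k$ by $\Delta/4$ does not change their distribution, whatever $m$ is.

## VII. Convergence rate

In this section $\rho(t)=e^{-\theta|t|}$, $t_i=i\Delta$, and $\lambda=0$. The norm and inner product are those of $L^2[0,\infty)$. Let $H_j$ be the orthonormal Hermite polynomials and $\mu_j=E\{m(U)H_j(U)\}$.

For an integer $r\ge1$ and $R>1$, the class $\mathcal C(r,R)$ consists of the systems with $k\in C^r[0,\infty)$ and
$$|k^{(i)}(t)|\le Re^{-t/R}\ \ (0\le i\le r),\qquad \|k\|\ge1/R, \tag{13}$$
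$$|m|\le R,\qquad \max_{J\le j\le2J}|\mu_j|\ge R^{-J}\ \ (J\ge2). \tag{14}$$
For large $R$, (14) holds for the relay $m(u)=\operatorname{sign}(u)$, whose odd coefficients are of order $j^{-3/4}$. The error of an estimate is
$$\ell(\tilde k,k)=\min_\pm\big\|\tilde k\pm k/\|k\|\big\|.$$
Unless stated otherwise, constants depend only on $r,R,\theta,\Delta$.

Define
$$\zeta_i=\frac{2\cosh(\theta\Delta)U(t_i)-U(t_{i-1})-U(t_{i+1})}{2\sinh(\theta\Delta)},\qquad \Lambda_l(s)=\frac{\sinh\big(\theta(\Delta-|s-l\Delta|)_+\big)}{\sinh(\theta\Delta)} .$$
Direct calculation gives $\operatorname{cov}[\zeta_{i-l},U(t_i-s)]=\Lambda_l(s)$.

For $j\ge2$, let $V_j$ be the span on $[0,\infty)$ of
$$B_{lp}=\Lambda_l^{j-p}\Lambda_{l+1}^p,\qquad 0\le l,p<j,$$
where $B_{l0}=\Lambda_l^j$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. On $[l\Delta,(l+1)\Delta]$, the functions $\Lambda_l,\Lambda_{l+1}$ span the same space as $e^{\theta s},e^{-\theta s}$. Thus $V_j$ consists of the continuous functions that vanish for $s\ge j\Delta$ and are, on each sampling interval, combinations of $e^{(j-2p)\theta s}$, $0\le p\le j$. The $B_{lp}$ form a basis of it.

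*Lemma 5:* Under (13), $\|k-\Pi_jk\|\le Cj^{-r}$. If $k$ has a rational transfer function, the error is $O(e^{-cj})$, with constants depending on $k$.

*Proof:* Let $\iota\in\{0,1\}$ be the parity of $j$. For $0\le s\le\Delta$, write $k(l\Delta+s)=e^{\iota\theta s}f_l(e^{2\theta s})$. By Jackson's theorem [20], a polynomial of degree $\lfloor j/2\rfloor$ approximates $f_l$ uniformly within $Cj^{-r}e^{-l\Delta/R}$. Adding an affine function makes it exact at both endpoints and at most doubles the error.

Join the resulting approximations of $k$ for $l<j$, subtract $k(j\Delta)\Lambda_j^j$ on the last interval, and continue by zero. This gives an element of $V_j$ within $C(j^{-r}+e^{-j\Delta/R})$ of $k$.

In the rational case the $f_l$ are analytic, and bounded by $Ce^{-cl}$, on a fixed complex neighbourhood of $[1,e^{2\theta\Delta}]$. Bernstein's theorem [20] then gives geometric convergence. ∎

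We use Wick products, denoted by colons. For centred jointly Gaussian variables, Wick products of different degrees are orthogonal, and
$$E\{{:}\xi_1\cdots\xi_j{:}\ {:}\xi_1'\cdots\xi_j'{:}\}=\sum_\sigma\prod_iE\{\xi_i\xi'_{\sigma(i)}\},$$
where the sum is over permutations [21, Ch. 3]. Hence $\eta_{ilp}={:}\zeta_{i-l}^{j-p}\zeta_{i-l-1}^p{:}\,/\sqrt{j!}$ satisfies
$$E\eta_{ilp}=0,\qquad E\eta_{ilp}^2\le C^j,\qquad E\{Y_i\eta_{ilp}\}=\mu_j\langle k,B_{lp}\rangle. \tag{15}$$
Let $\hat g_j$ be the element of $V_j$ for which each $\langle\hat g_j,B_{lp}\rangle$ equals the average of $Y_i\eta_{ilp}$ over $j+2\le i\le n-1$.

*Lemma 6:* For systems in $\mathcal C(r,R)$, noises with $EZ_i^2\le R$, and $2\le j\le n/4$,
$$E\|\hat g_j-\mu_j\Pi_jk\|^2\le C_1^j/n$$
with a constant $C_1>1$.

*Proof:* By the Markov property, functionals of the input on two intervals a distance $\tau$ apart have correlation at most $e^{-\theta\tau}$ in modulus. The variable $m(U(t_i-s))\eta_{ilp}$ depends on an interval of length at most $s+(j+2)\Delta$. Its average over $i$ therefore has variance at most $C^j(1+s)/n$.

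Minkowski's inequality and (13) now bound the variance of the average of $W(t_i)\eta_{ilp}$ by $C^j/n$. The noise term has the same bound, because
$$|E\{Z_iZ_{i'}\eta_{ilp}\eta_{i'lp}\}|\le R\,|E\{\eta_{ilp}\eta_{i'lp}\}|.$$

By (15) and duality in $V_j$, it remains to show that the $j^2$ coefficients of any $f\in V_j$ with $\|f\|=1$ are bounded by $C^j$. On the $l$th interval, $f=\Lambda_l^jQ(\Lambda_{l+1}/\Lambda_l)$, where the polynomial $Q$ has degree at most $j$ and carries these coefficients. On the middle third of the interval, $\Lambda_l$ is bounded below, and $\Lambda_{l+1}/\Lambda_l$ is a diffeomorphism onto a fixed interval. So $Q$ has $L^2$ norm at most $C^j$ there. Expanding $Q$ in Legendre polynomials, whose coefficients grow at most geometrically, gives the bound. ∎

Take $J=\lfloor\varepsilon\ln n\rfloor$, with $\varepsilon>0$ so small that $(J+1)C_1^{2J}\le n^{1/4}$ and $R^J\le n^{1/8}$ for large $n$. Let $\hat\jmath$ maximize $\|\hat g_j\|$ over $J\le j\le2J$, and put $\tilde k_n=\hat g_{\hat\jmath}/\|\hat g_{\hat\jmath}\|$.

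*Theorem 4:* Uniformly over $\mathcal C(r,R)$ and over noises with $EZ_i^2\le R$,
$$P\{\ell(\tilde k_n,k)>C(\ln n)^{-r}\}\to0 .$$
For a system in this class with a rational transfer function of any order, $\ell(\tilde k_n,k)=O(n^{-c})$ in probability, where $c>0$ depends on the system.

*Proof:* By Lemma 6 and Chebyshev's inequality, with probability at least $1-n^{-1/4}$,
$$\|\hat g_j-\mu_j\Pi_jk\|\le n^{-1/4}\quad\text{for all }J\le j\le2J.$$
For large $n$, $\|\Pi_jk\|\ge1/(2R)$ for these $j$. By (14), $\|\hat g_{\hat\jmath}\|\ge n^{-1/8}/(4R)$ on this event. Normalizing, we get
$$\ell(\tilde k_n,k)\le Cn^{-1/8}+C\max_{J\le j\le2J}\|k-\Pi_jk\|.$$
Lemma 5 gives both assertions. ∎

No algorithm improves the logarithmic rate, even if the characteristic and the noise law are known.

*Theorem 5:* Let $R$ be sufficiently large, let $m$ be a fixed characteristic satisfying (14), and let the $Z_i$ be independent standard normal variables. There is $c>0$ such that
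$$\liminf_{n\to\infty}\ \inf_{\tilde k}\ \sup_kP\{\ell(\tilde k,k)\ge c(\ln n)^{-r}\}\ge\tfrac12 ,$$
where the infimum is over all estimates and the supremum is over all $k$ satisfying (13).

*Proof:* For $0<s<\Delta$ and $N\ge1$, put
$$\tau(s)=\ln\frac{s}{\Delta-s},\qquad w(s)=\Big(\frac{4s(\Delta-s)}{\Delta^2}\Big)^{r+1},\qquad k_\pm=w\,(1\pm N^{-r}\cos N\tau). \tag{16}$$
Set $k_\pm=0$ elsewhere. For $i\le r$, the $i$th derivative of $w\cos N\tau$ is $O(N^i(s(\Delta-s))^{r+1-i})$. Hence $k_\pm$ satisfy (13) for large $R$, uniformly in $N\ge2$.

By the Riemann–Lebesgue lemma, $\langle w,w\cos N\tau\rangle\to0$ and $\|w\cos N\tau\|^2\to\|w\|^2/2$. The angle between $k_+$ and $k_-$ is thus asymptotic to $\sqrt2N^{-r}$. For large $N$, every $\tilde k$ satisfies
$$\ell(\tilde k,k_+)+\ell(\tilde k,k_-)\ge N^{-r}. \tag{17}$$

Add $U(0)$ to the observations. Given the input samples, the $Y_i$ are independent, by the Markov property. The conditional density of $Y_1$ is
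$$\gamma(y)\sum_{p\ge0}\frac{M_p^\pm H_p(y)}{\sqrt{p!}},\qquad M_p^\pm=E\{W_\pm^p(\Delta)\mid U(0),U(\Delta)\}.$$
By Lemma 8 in the appendix, the total variation distance between the two distributions of the observations is at most
$$n\sum_{p\ge1}\frac{E|M_p^+-M_p^-|}{\sqrt{p!}}\le Cne^{-N}.$$
For $N=2\ln n$ this tends to zero. By (17), the probabilities of an error of at least $N^{-r}/2$ under the two systems then sum to at least $1-o(1)$. ∎

## VIII. Example

Let $\rho(t)=e^{-|t|}$, $t_i=i$, and $\lambda=0$. Compare a first-order lag with a resonant third-order system:
$$k_1(t)=e^{-t},\qquad k_2(t)=e^{-t}\Big[1+\frac{1+4\pi^2}{1+\pi^2}\Big(\cos2\pi t-\frac{\sin2\pi t}{\pi}\Big)\Big].$$
Both satisfy $k(t+1)=e^{-1}k(t)$ for $t\ge0$. Integration shows that they have the same values of $\int_0^1k(s)e^{\pm s}ds$ and of $\int_0^1\int_0^1k(s)k(s')e^{-|s-s'|}ds\,ds'$. For $m(u)=u$ these three numbers determine the Gaussian law of the noise-free samples. The two linear systems therefore cannot be distinguished.

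Now let $m$ be any unknown characteristic with $\mu_2\ne0$, such as $|u|$. If $K$ is the Laplace transform of $k$, then
$$\frac{E\{Y_i(U(i)U(i-1)-e^{-1})\}}{E\{Y_i(U^2(i)-1)\}}=e^{-2}+(e^{-1}-e^{-2})\frac{K(0)}{K(2)} .$$
The ratio $K(0)/K(2)$ equals $3$ for $k_1$ and about $2.21$ for $k_2$. Two sample moments thus distinguish systems that differ by a resonance at twice the Nyquist frequency.

## IX. Final remarks

The order of the blocks matters. If the nonlinearity follows the dynamics, as in a Wiener system, the two responses of Section VIII remain indistinguishable.

The results extend to inputs $G(U(t))$ with a known strictly increasing $G$, provided that $m\circ G$ meets the assumptions made on $m$. If $m\circ G$ is bounded and not constant, it is not affine. For bounded inputs of this kind, Theorem 1 therefore applies even to linear systems.

The first step in the proof of Theorem 1 also works for nonpolynomial characteristics of polynomial growth, and determines $k$ up to scale for them. We have not settled identifiability for polynomial characteristics of degree two or more. The optimal rate for $m$, and an algorithm for unknown $\rho$, also remain open.

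## Appendix

*Lemma 7:* Let (7) hold, $\sum_l|a_l|\le2$, and $|w_i|\le1$. For a sum over any set of indices $i\le n$ for which $e_i(a)$ is defined,
$$\operatorname{var}\Big[\sum_iw_iY_i(e_i(a)-1)\Big]\le Cn,$$
with $C$ independent of $a$ and of the numbers $w_i$.

*Proof:* By (1) and (7), $\sup_t\sum_j|\rho(t-t_j)|<\infty$. Fix $s\ge0$ and put
$$U_i=U(t_i+\lambda-s),\qquad c_{ij}=\operatorname{cov}[X_i(a),X_j(a)],\qquad x_{ij}=\operatorname{cov}[U_i,X_j(a)].$$
The sums $\sum_j|c_{ij}|$ and $\sum_j|x_{ij}|$ are bounded uniformly in $i,s,a$. The noise part of the sum has second moment
$$\sum_{i,j}w_iw_jE\{Z_iZ_j\}(e^{c_{ij}}-1)\le Cn.$$

For the signal part, the Gaussian change of measure gives
$$E\{m(U_i)e_i(a)m(U_j)e_j(a)\}=e^{c_{ij}}E\{m(U_i+x_{ii}+x_{ij})\,m(U_j+x_{jj}+x_{ji})\}.$$
By Hermite expansion, functions of $U_i$ and $U_j$ have correlation at most $|\rho(t_i-t_j)|$ in modulus. The last expectation is therefore
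$$\bar m(x_{ii}+x_{ij})\,\bar m(x_{jj}+x_{ji})+O(|\rho(t_i-t_j)|).$$
Since $E\{m(U_i)e_i(a)\}=\bar m(x_{ii})$ and $\bar m$ is locally Lipschitz,
$$\big|\operatorname{cov}[m(U_i)e_i(a),m(U_j)e_j(a)]\big|\le C\big(|\rho(t_i-t_j)|+|c_{ij}|+|x_{ij}|+|x_{ji}|\big).$$
The sum over $i,j$ is at most $Cn$, uniformly in $s$. The same holds for $a=0$. Minkowski's inequality with respect to $|k(s)|ds$ completes the proof. ∎

*Lemma 8:* For the systems (16) and all $p\ge1$, $E|M_p^+-M_p^-|\le C^pe^{-N}$.

*Proof:* On $L^2(\gamma)$ define $P_zH_j=e^{-j\theta z}H_j$. For $z>0$ this is the transition operator of the input, in either direction of time. For $\operatorname{Re}z>0$ it is a contraction, holomorphic in $z$, with Hilbert–Schmidt norm
$$\|P_z\|_{HS}=(1-e^{-2\theta\operatorname{Re}z})^{-1/2}.$$
With $m$ acting by multiplication, let
$$T^\pm=p!\int_{0<s_1<\dots<s_p<\Delta}\ \prod_{j=1}^pk_\pm(s_j)\ P_{s_1}mP_{s_2-s_1}m\cdots mP_{\Delta-s_p}\,ds .$$
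By the Markov property, the kernel of $T^\pm$ is $M_p^\pm$ multiplied by the density of $(U(\Delta),U(0))$ with respect to $\gamma\otimes\gamma$. Since the $L^1$ norm of a kernel does not exceed its $L^2$ norm,
$$E|M_p^+-M_p^-|\le\|T^+-T^-\|_{HS}.$$

Substitute $s_j=S(\tau_j)$, where $S(\tau)=\Delta/(1+e^{-\tau})$. Then
$$S'(\tau)=\frac{\Delta}{4\cosh^2(\tau/2)},\qquad \omega(\tau):=w(S(\tau))S'(\tau)=\frac{\Delta}{4\cosh^{2r+4}(\tau/2)} .$$
Expand
$$\prod_j(1\pm N^{-r}\cos N\tau_j)=\sum_{\sigma\in\{-1,0,1\}^p}\big(\pm\tfrac12N^{-r}\big)^{\sum_j|\sigma_j|}\,e^{\mathrm iN\sum_j\sigma_j\tau_j}.$$
Only terms with odd $\sum_j|\sigma_j|$ remain in $T^+-T^-$. For each of them, $\sum_j\sigma_j$ is a nonzero integer.

In such a term, keep the differences $\tau_j-\tau_1$ fixed and move the contour of $\tau_1$ by $\mathrm i\operatorname{sign}(\sum_j\sigma_j)$. To justify this, note that for real $\tau$ and $|y|\le1$,
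$$|\arg S'(\tau+\mathrm iy)|\le1<\pi/2,\qquad |\omega(\tau+\mathrm iy)|\le C\omega(\tau).$$
The arguments of the $p+1$ operators $P_z$ are integrals of $S'$ over consecutive parts of a horizontal line. They thus have positive real parts and sum to $\Delta$. One of them has real part at least $\Delta/(p+1)$.

Throughout the strip, the operator product is therefore holomorphic and has Hilbert–Schmidt norm at most $CR^p\sqrt{p+1}$. As $\omega$ decays exponentially, Cauchy's theorem applies.

On the new contour the exponential factor has modulus at most $e^{-N}$. The integral of $\prod_j|\omega(\tau_j\pm\mathrm i)|$ over $\tau_1<\dots<\tau_p$ is at most $C^p/p!$. Summing over at most $3^p$ terms proves the lemma. ∎
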